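# Video Ordering and Transmission Scheduling in Peer-to-Peer CDNs: A One-Lemma Proof of the Flow Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Reordering short video playlists lets a provider move traffic from an expensive server to cheap peers. Gao, Li and Zhao model this with $T$ time slots, $T$ freely orderable videos per user, and nodes whose caches, unit costs and integer capacities stay fixed over time. Their main theorem states that the optimal schedule costs exactly as much as a minimum cost flow that ignores the slots. Their proof rests on two classical results, the integrality theorem for minimum cost flows and Kőnig's edge coloring theorem. We give a complete proof that assumes neither. It uses one short lemma on rearranging the entries within the rows of a matrix, and the lemma is proved by merging two rows into one. A first application chooses the serving nodes, and a second chooses the playback order. The proof follows no paths or cycles, needs no virtual nodes, and covers both real and integer flows.

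## 1. Introduction

A Peer-to-Peer Content Delivery Network (PCDN) supplements a costly CDN node with cheap peers, each of which can serve only a few users at once. On a short video platform the server also controls the order of each playlist, so it can keep requests for the same peer apart in time. Gao, Li and Zhao [1] call the resulting optimization the Optimal Video Ordering and Transmission Scheduling (OVOTS) problem. Their Theorem 1 identifies its optimum with that of a Minimum Cost Maximum Flow (MCMF) problem.

Most of the work in their proof, however, is done by outside results. After splitting every node into virtual nodes of unit capacity, they start from an optimal flow that is integral, which requires the integrality theorem [2]. They then convert that flow into a bipartite multigraph and obtain the time slots from Kőnig's theorem [3]. We know of no other published proof of their result.

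In this paper, we show that both steps are instances of one elementary task: permute the entries within each row of a matrix so that every symbol is spread evenly over the columns. When the rows are requests, this rounds a fractional flow. When the rows are users, it orders the playlists. The balancing statement is a special case of a theorem of de Werra [4], and we prove it from scratch in two paragraphs. Our contribution is the resulting short proof of the whole equivalence, in the slotted model of [1] and with no added assumptions.

Section 2 reviews earlier arguments and credits the ideas we use. Section 3 states the model, and Section 4 contains the entire proof. Section 5 compares it with the existing routes, and Section 6 concludes.

## 2. Background and Motivation

### 2.1. Existing Proofs of the Coloring Step

Kőnig's theorem says that the edges of a bipartite multigraph of maximum degree at most $T$ can be colored with $T$ colors so that edges sharing a vertex get different colors. It is itself a special case of the theorem of [1] (see Appendix A). Citing it therefore leaves the central difficulty to the reference, and a fair comparison of proofs must count its proof too.

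Several short proofs are known. Kőnig [3] exchanges two colors along an alternating path. Rizzi [5] avoids such paths by a minimal counterexample argument for regular multigraphs. Schrijver [6] and Alon [7] also pass to regular multigraphs, where they find perfect matchings by shifting weights around cycles and by repeated Euler splitting, respectively. One can also extract the color classes one at a time from the integrality of totally unimodular systems, following Baum and Trotter [8].

### 2.2. Ideas Used in This Paper

The closest earlier work is de Werra's theorem [4]: for every $k$, the edges of a bipartite multigraph can be $k$-colored so that any two colors occur equally often, up to one, at each vertex. Our lemma is the case in which all vertices on one side have degree $k$. The usual proof handles two colors by alternating along Euler trails, and then repairs one pair of colors at a time.

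We keep the pairwise repair, with the customary sum of squares as the measure of progress. In place of the trails we merge two rows. This is the classical splitting-off operation, a folklore way to obtain balanced orientations; a similar contraction appears in [9]. Finally, we clear denominators, as in the standard derivation of Birkhoff's theorem for rational doubly stochastic matrices from Kőnig's theorem. We claim none of these devices as new.

## 3. System Model and Problem Formulation

### 3.1. System Description

There are finite sets $\mathcal U$ of users and $\mathcal N$ of nodes, and there are $T\ge1$ time slots. Write $U=|\mathcal U|$. User $u$ must watch a set $R_u$ of exactly $T$ videos, one per slot, in any order. A *request* is a pair $r=(u,v)$ with $v\in R_u$.

Node $n$ stores a set $S_n$ of videos and charges $c_n$ per delivery. It can serve at most $d_n$ users per slot, where $d_n$ is a nonnegative integer.

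In [1], a CDN node stores every video and has capacity $U$, which guarantees feasibility. We do not need this assumption, and we give an infeasible problem the optimal value $+\infty$.

### 3.2. Problem Formulation

The variable $x_{u,v,n,t}\in\{0,1\}$ records whether user $u$ fetches video $v$ from node $n$ in slot $t$. It must be zero unless $v\in R_u\cap S_n$. The OVOTS problem $\mathcal P$ is to minimize $\sum_{u,v,n,t}c_nx_{u,v,n,t}$ subject to

$$\sum_{v,n}x_{u,v,n,t}=1\quad\text{for every user }u\text{ and slot }t,\tag{1}$$

$$\sum_{n,t}x_{u,v,n,t}=1\quad\text{for every request }(u,v),\tag{2}$$

$$\sum_{u,v}x_{u,v,n,t}\le d_n\quad\text{for every node }n\text{ and slot }t.\tag{3}$$

The *split instance* replaces each node $n$ by $d_n$ copies of capacity one, with the same cache and cost. The problem $\mathcal P'$ of [1] is $\mathcal P$ on the split instance. We treat all instances at once, so $\mathcal P'$ needs no separate argument.

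## 4. Theoretical Analysis and Algorithm

### 4.1. MCMF Problem Construction

The network has a source, a sink, and a vertex for each request and each node. Its edges are of three kinds:

- from the source to each request, with capacity $1$ and cost $0$;
- from request $(u,v)$ to each node $n$ with $v\in S_n$, with capacity $1$ and cost $c_n$;
- from each node $n$ to the sink, with capacity $Td_n$ and cost $0$.

A flow of value $UT$ saturates every source edge. It therefore amounts to a family of numbers $f_{r,n}\ge0$, zero unless $n$ stores the video of $r$, such that

$$\sum_n f_{r,n}=1\quad\text{for every }r,\qquad\sum_r f_{r,n}\le Td_n\quad\text{for every }n.\tag{4}$$

Let $\mathcal Q$ be the problem of minimizing $\mathrm{Cost}(f)=\sum_{r,n}c_nf_{r,n}$ over these flows. On the split instance, $\mathcal Q$ is exactly the problem $\mathcal F$ of [1].

We use one outside fact, which concerns linear programs in general. A linear function on a nonempty bounded polyhedron attains its minimum at a vertex, and if the constraints have integer data, that vertex is *rational* by Cramer's rule.

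### 4.2. Row Balancing

Call a matrix of symbols *balanced* if, for every symbol, its numbers of occurrences in any two columns differ by at most one.

**Lemma 1.** *Every matrix can be balanced by permuting the entries within each row.*

*Proof.* **Two columns.** We use induction on the number of rows. If no symbol occurs in two different rows, the matrix is already balanced. Otherwise two of its rows are, up to order, $(\alpha,\beta)$ and $(\beta,\gamma)$, where the symbols need not be distinct. Replace them by the single row $(\alpha,\gamma)$ and balance the smaller matrix. Then restore the two rows according to the order the merged row has received:

$$\begin{pmatrix}\alpha&\gamma\end{pmatrix}\longmapsto\begin{pmatrix}\alpha&\beta\\ \beta&\gamma\end{pmatrix},\qquad\qquad\begin{pmatrix}\gamma&\alpha\end{pmatrix}\longmapsto\begin{pmatrix}\beta&\alpha\\ \gamma&\beta\end{pmatrix}.$$

This only adds one $\beta$ to each column, so the result is balanced.

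**Any number of columns.** Let $\ell_{\alpha,t}$ count the occurrences of $\alpha$ in column $t$, and permute within the rows so as to minimize $\Phi=\sum_{\alpha,t}\ell_{\alpha,t}^2$. Suppose that two columns $s,t$ form an unbalanced matrix, and balance them by the first part. For every symbol $\alpha$, the sum $\ell_{\alpha,s}+\ell_{\alpha,t}$ is unchanged and is now split as evenly as possible. For some symbol it was not split that way before. Since $2(y^2+z^2)=(y+z)^2+(y-z)^2$, the value of $\Phi$ has decreased, a contradiction. ∎

We will use balance in the following form.

> $(*)$ Let $h$ be an integer. In a balanced matrix with $k$ columns, a symbol that occurs at most $kh$ times occurs at most $h$ times in each column.

Indeed, more than $h$ occurrences in one column would force at least $h$ in every other, and hence more than $kh$ in total.

### 4.3. Equivalence Analysis

**Theorem 1.** *For every instance of the model in Section 3, $OPT_{\mathcal P}=OPT_{\mathcal Q}$, whether the flows in $\mathcal Q$ are real or are required to be integral. In particular, on the split instance, $OPT_{\mathcal P'}=OPT_{\mathcal F}$.*

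*Proof.* We first allow real flows.

**(a) $OPT_{\mathcal Q}\le OPT_{\mathcal P}$.**

Given a feasible schedule, put $f_{(u,v),n}=\sum_t x_{u,v,n,t}$. Constraint (2) and the sum of (3) over all slots give (4). Thus $f$ is an integral flow with the same cost as the schedule.

**(b) $OPT_{\mathcal P}\le OPT_{\mathcal Q}$.**

We may assume that $\mathcal Q$ is feasible. Take a rational optimal flow $f$ and a positive integer $k$ such that every $kf_{r,n}$ is an integer.

**Choosing the nodes.** Form a matrix with one row for each request $r$, in which each node $n$ is written $kf_{r,n}$ times. By (4), the matrix has $k$ columns and contains $n$ at most $kTd_n$ times. Balance it. Each column assigns to every request a node that stores its video, and by $(*)$ it uses $n$ at most $Td_n$ times. The costs of these $k$ assignments add up to $k\,\mathrm{Cost}(f)$. So one of them, say $g$, costs at most $\mathrm{Cost}(f)$.

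**Choosing the order.** Form a matrix with one row for each user $u$, listing the nodes $g(u,v)$ for $v\in R_u$. It has $T$ columns and contains $n$ at most $Td_n$ times. Balance it, letting each video move with its entry. Set $x_{u,v,n,t}=1$ exactly when $v\in R_u$, $n=g(u,v)$, and the entry of $v$ in row $u$ lands in column $t$.

**Constraints and cost.** Each row lists its user's videos in some order, which gives (1) and (2). Statement $(*)$ gives (3). Every request is still served by the node that $g$ chose, so the caches are respected and the cost is at most $\mathrm{Cost}(f)$. This proves (b).

Finally, the flow built in (a) is integral. The optimum over integral flows therefore lies between the optimum over real flows and $OPT_{\mathcal P}$, and these two are equal. ∎

### 4.4. Algorithm Description and Complexity

The proof yields a replacement for the coloring phase of the algorithm in [1]. Given an optimal integral flow, write down the matrix of users' serving nodes from part (b). While some pair of columns is unbalanced, balance that pair by merging and restoring rows.

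Each column has $U$ entries, so $\Phi$ is an integer between $0$ and $TU^2$, and it decreases in every round. There are thus at most $TU^2$ rounds, each with fewer than $U$ merges. The procedure runs in polynomial time. We do not claim that it is faster than existing coloring algorithms.

## 5. Comparison with Existing Proofs

Table 1 lists what a reader must verify to obtain the theorem from first principles.

**Table 1.** Ingredients of the two proofs.

| Step | Proof in [1] | This paper |
|---|---|---|
| Capacities $d_n>1$ | Reduction to virtual nodes | No reduction |
| One node per request | Integrality theorem, usually proved by residual networks or total unimodularity | Lemma 1, with requests as rows |
| One slot per request | Auxiliary multigraph and Kőnig's theorem | Lemma 1, with users as rows |
| Combinatorial theorems assumed | Two | None |

If both classical theorems are granted for free, the deduction in [1] is about as short as Section 4.3. The saving lies in what supports that deduction: the proofs of two theorems are replaced by the two paragraphs of Lemma 1.

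Inserting one of the short proofs [3, 5, 6, 7] into [1] settles only the third row of the table. It also brings in either an analysis of alternating paths or an embedding into a regular multigraph. The route through [8] treats both steps uniformly, but it relies on the theory of total unimodularity. In the present proof, the combinatorial core is the observation that restoring a merged row adds the same symbol to both columns.

## 6. Conclusion

In the slotted PCDN model of Gao, Li and Zhao, the equivalence between scheduling and minimum cost flow follows from balancing two matrices. The first turns a fractional flow into an assignment of requests to nodes, and the second turns that assignment into playlists. The argument applies directly to physical nodes with arbitrary integer capacities, and it gives the theorem of [1] when all capacities are one.

## Appendix A. The Equivalence Contains Kőnig's Theorem

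This appendix justifies the remark in Section 2.1 and is not used in the proof.

Take a bipartite multigraph of maximum degree at most $T$. Regard one side as users and the other as peers of capacity $1$ and cost $1$. Add a CDN node that stores everything and has capacity $U$ and cost greater than $1$. For each edge $un$, create a separate video, recommended only to $u$ and stored only at $n$ and the CDN node. Fill each $R_u$ up to size $T$ with videos stored only at the CDN node.

Serving every edge video from its peer, and every other video from the CDN node, gives a feasible flow in $\mathcal F$. This flow is optimal, since each request uses its cheapest node. If $OPT_{\mathcal P'}=OPT_{\mathcal F}$, some schedule has the same cost, so it also serves every edge video from its peer. Color each edge by the slot of its video. By (1) and (3), edges sharing a user or a peer receive different colors.

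## References

[1] Z. Gao, C. Li, Y. Zhao. Optimal short video ordering and transmission scheduling for reducing video delivery cost in peer-to-peer CDNs. arXiv:2603.03938, 2026.

[2] L. R. Ford, D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[3] D. Kőnig. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Mathematische Annalen* 77 (1916), 453–465.

[4] D. de Werra. Equitable colorations of graphs. *Revue française d'informatique et de recherche opérationnelle* 5, no. R-3 (1971), 3–8.

[5] R. Rizzi. König's edge coloring theorem without augmenting paths. *Journal of Graph Theory* 29 (1998), 87.

[6] A. Schrijver. Bipartite edge coloring in $O(\Delta m)$ time. *SIAM Journal on Computing* 28 (1998), 841–846.

[7] N. Alon. A simple algorithm for edge-coloring bipartite multigraphs. *Information Processing Letters* 85 (2003), 301–302.

[8] S. Baum, L. E. Trotter, Jr. Integer rounding and polyhedral decomposition for totally unimodular systems. In *Optimization and Operations Research*, Lecture Notes in Economics and Mathematical Systems 157, Springer, 1978, 15–23.

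[9] M. Ghaffari, J. Hirvonen, F. Kuhn, Y. Maus, J. Suomela, J. Uitto. Improved distributed degree splitting and edge coloring. In *Proc. DISC*, 2017. arXiv:1706.04746.
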